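# Testing Surface Area in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kothari, Nayyeri, O'Donnell and Wu showed that the surface area of an arbitrary $n$-dimensional set can be tested with $O(1/\epsilon)$ membership queries, whatever the value of $n$. We ask whether this depends on area being Euclidean. Every normed space $X=(\mathbb R^n,\|\cdot\|)$ has its own surface area $\int_{\partial F}\|\nu\|$. For $X=\ell_1^n$, it measures how vulnerable $F$ is to $\ell_\infty$ perturbations.

We prove that a family of norms has dimension-free testers *if and only if* the norms are within a constant factor of Euclidean ones. More precisely, let $d_X$ be the Banach–Mazur distance from $X$ to $\ell_2^n$, and consider any adaptive tester with $q$ queries and approximation factor $\kappa$.

- For every $X$, we have $d_X/\log(2d_X)=O(\kappa^2q^{4.5})$. The exponent of $\kappa$ is optimal.
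- If $X$ is unconditional, then $d_X=O(\kappa q^7)$. So for constant $q$, replacing the norm by a Euclidean one is optimal up to a constant factor.

We also give, for every norm and every $\kappa>1$, a tester with $O(\sqrt n/\epsilon+n^2\log n)$ queries. Hence at constant accuracy the query complexity for $\ell_p^n$ is $n^{\Theta(1)}$ whenever $p\neq2$. For $p=\infty$ we show that it is $\widetilde\Theta(n)$.

## 1 Introduction

Surface area is the rate at which a set gains volume when it is thickened, so it depends on the ball used for thickening. Let $X=(\mathbb R^n,\|\cdot\|)$ have dual $X^*=(\mathbb R^n,\|\cdot\|_*)$. Thickening a smooth subset $F$ of the torus $\mathbb T^n$ by small balls of $X^*$ gives the rate

$$\mathrm{surf}_X(F)=\int_{\partial F}\|\nu\|\,d\mathcal H^{n-1},$$

where $\nu$ is the Euclidean unit normal. This is the classical anisotropic perimeter [Mag12]. If $F$ is the positive region of a classifier, it governs how many points can be relabeled by a perturbation that is small in $X^*$. The case $X=\ell_1^n$ is a continuous analogue of total influence (cf. [KMS12]).

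The striking feature of the tester of Kothari et al. [KNOW14] for $X=\ell_2^n$ is that its query complexity and approximation factor are both bounded independently of $n$. *For which norms is this possible?*

One might expect a large class. The tester drops a random needle and checks whether $F$ separates its endpoints. This kind of measurement is available whenever $\|w\|=\mathbf E|\langle z,w\rangle|$ for some random vector $z$, which covers $\ell_p^n$ for all $1\le p\le2$. We show that the Euclidean case is nevertheless essentially the only one.

### 1.1 Property testing

We use the model of [KNOW14], with $\mathrm{surf}_X$ in place of Euclidean area.

**Definition 1.1.** A *$(\kappa,q,\epsilon)$-tester for $X$*, where $\kappa\ge1$, is a randomized algorithm that receives $A>0$ and membership access to a set $F\subseteq\mathbb T^n$ with piecewise-$\mathcal C^1$ boundary. It makes at most $q$ queries and satisfies:

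- (Completeness.) If $\mathrm{surf}_X(F)\le A$, it accepts with probability at least $9/10$.
- (Soundness.) If it accepts with probability at least $1/10$, then some $G$ has $\mathrm{vol}(F\triangle G)\le\epsilon$ and $\mathrm{surf}_X(G)\le\kappa A$.

The tester may be adaptive, may query points to infinite precision, and may depend arbitrarily on $X$. As in [KNOW14], the bound $q$ must hold for all $A$. Our lower bounds use the fixed error $\epsilon_0=10^{-3}$, and therefore hold for all smaller errors.

Let $d_X$ be the least $D$ such that $|\cdot|\le\|\cdot\|\le D|\cdot|$ for some inner-product norm $|\cdot|$. John's theorem gives $d_X\le\sqrt n$, and $d_{\ell_p^n}=n^{|1/2-1/p|}$.

### 1.2 Prior and related work

The one-dimensional problem was studied in [KR98, BBBY12]. Kothari et al. achieved any $\kappa>4/\pi$ for $\ell_2^n$, and Neeman improved this to any $\kappa>1$. His analysis [Nee14, Theorem 2.1] covers every flat metric on the torus. Running his tester with the best Euclidean approximation to $X$ gives the following.

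**Fact 1.2** ([Nee14]). *For all $0<\epsilon,\eta<1/2$, every $X$ has a $((1+\eta)d_X,\,O(\eta^{-3}/\epsilon),\,\epsilon)$-tester.*

We know of no earlier work on testing non-Euclidean surface area. Ron et al. [RRSW11] prove lower bounds for *estimating* total influence on the Boolean cube. Their constant-factor examples hide the extra influence in a set of vanishing measure, which a tester may ignore.

The closest characterization we know is due to Andoni, Krauthgamer and Razenshteyn [AKR18]: a norm has constant-size sketches with constant approximation exactly when it embeds with constant distortion into $\ell_p$ for $p<1$. That class contains $\ell_1$ [Ind06]. Thus sketching does not capture the difficulty of our problem, although one of our arguments (Theorem 4.2) is borrowed from that area.

### 1.3 Our results

**Theorem 1.3.** *If $X$ has a $(\kappa,q,\epsilon_0)$-tester, then*

$$\frac{d_X}{\log(2d_X)}=O(\kappa^2q^{4.5}).$$

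Unless a subscript indicates otherwise, implied constants are universal. Together with Fact 1.2, the theorem answers our question.

**Corollary 1.4.** *For any family of finite-dimensional normed spaces, the following are equivalent.*

1. *There are $\kappa,q$ such that every member has a $(\kappa,q,\epsilon_0)$-tester.*
2. *There is $\kappa$ such that every member has a $(\kappa,O(1/\epsilon),\epsilon)$-tester for every $0<\epsilon<1/2$.*
3. *The distance $d_X$ is bounded on the family.*

Call $X$ *unconditional* if changing signs of coordinates preserves the norm. For these spaces, the factor in Fact 1.2 is optimal up to a constant among testers with a bounded number of queries.

**Theorem 1.5.** *If an unconditional $X$ has a $(\kappa,q,\epsilon_0)$-tester, then $d_X=O(\kappa q^7)$.*

For other spaces Fact 1.2 can be beaten, and the square in Theorem 1.3 is necessary.

**Theorem 1.6.** *For each power of two $n$, there is an $n$-dimensional $X$ with $d_X\ge n^{1/4}/2$ that has an $(O(n^{1/8}),O(1/\epsilon),\epsilon)$-tester for every $0<\epsilon<1/2$.*

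Finally, the dependence on dimension is never worse than polynomial, even for norms with no needle formula.

**Theorem 1.7.** *For $n\ge2$ and $0<\epsilon,\eta<1/2$, every $n$-dimensional $X$ has a $(1+\eta,q,\epsilon)$-tester with $q=O_\eta(\sqrt n/\epsilon+n^2\log n)$. For $X=\ell_\infty^n$, one can take $q=O_\eta(\sqrt n/\epsilon+n\log^2n)$.*

For $\ell_p^n$, with $p$ and $\kappa$ fixed, our proofs give these lower bounds:

| $p$ | Queries required |
|---|---|
| $1$ | $\Omega((n/\log n)^{1/8})$ |
| $1<p<2$ | $\Omega(n^{(2/p-1)/8})$ |
| $2<p<\infty$ | $\Omega(n^{1-2/p})$ |
| $\infty$ | $\Omega(n/\log n)$ |

All our lower bounds also hold under Gaussian measure (Remark 4.4).

### 1.4 Our methods

It helps to keep $X=\ell_1^n$ in mind. Let $u(x)=n^{-1/2}\sum_i\cos(x_i+\theta_i)$, with random phases. The set $\{u>0\}$ resembles Majority. Its area per unit volume is of order $\sqrt n$, and, as for Majority [OW07], this survives small modifications. Now keep only $k$ random terms and renormalize. The area drops to $O(\sqrt k)$, but the covariance of $u$ is unchanged, as with random Fourier features [RR07]. By the central limit theorem, a few fixed queries cannot tell the two sets apart.

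Adaptivity is the main obstacle, because binary search locates a boundary to exponential precision. We respond by cutting space into random cells and comparing $u$ with an independent random threshold in each cell. This adds only $\mathrm{poly}(q)$ to the area. Among the points the tester might query, $u$ is then almost constant on each cell, so visiting a cell reveals just one noisy bit. The acceptance probability becomes a smooth function of $u$. Lindeberg's replacement method then applies with $k=\mathrm{poly}(q)$, even though there are $2^q$ possible query points (compare [CCK13]).

To show that the area of the first set survives modification, we construct a vector field that is small in $X^*$ and has divergence close to $u$. For a general norm, this bounds the cotype 2 constant of $X^*$. A simpler argument bounds the cotype 2 constant of $X$. By a theorem of Pisier, the two constants together control $d_X$.

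### 1.5 Organization of the remainder of the paper

Section 2 collects standard tools. Section 3 constructs the hard sets and proves that they are indistinguishable. Section 4 deduces Theorems 1.3 and 1.5. Section 5 gives the testers of Theorems 1.6 and 1.7.

## 2 Technical preliminaries

For a set of finite perimeter, $\mathrm{surf}_X$ is defined using the reduced boundary; see [Mag12]. We write $\mathrm{surf}_X(F;\Omega)$ for the part of the area lying in an open set $\Omega$. For Lipschitz $g$ and bounded $\psi\ge0$, the coarea formula gives

$$\int_{\mathbb R}\psi(t)\,\mathrm{surf}_X(\{g>t\};\Omega)\,dt=\int_\Omega\psi(g)\|\nabla g\|.\tag{1}$$

We identify $\mathbb T^n$ with $[0,1)^n$ and put $B=\sum_i\|e_i\|$. The faces of the cube contribute at most $B$ to the area of any set. If $V$ is a Lipschitz vector field on $[0,1]^n$ with $\|V\|_*\le s$ everywhere, the divergence theorem gives

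$$\int_G\operatorname{div}V\le s\,(\mathrm{surf}_X(G)+2B).\tag{2}$$

The next fact contains the smoothing and rounding steps of [KNOW14].

**Fact 2.1.** *Let $f=1_F$, let $z$ be a random vector, and suppose that $g(x)=\mathbf Ef(x+\delta z)$ is smooth. Put $\mathbf{NS}=\Pr_{x,z}[f(x)\ne f(x+\delta z)]=\int|f-g|$.*

1. *If $\mathbf E|\langle z,w\rangle|\le c\|w\|$ for all $w$, then $\mathbf{NS}\le c\delta\,\mathrm{surf}_X(F)$.*
2. *$\int\|\nabla g\|\le\mathrm{surf}_X(F)$.*
3. *For $0<\eta<1/2$, some $G$ satisfies*
$$\mathrm{vol}(F\triangle G)\le\frac{\mathbf{NS}}\eta,\qquad\mathrm{surf}_X(G)\le\frac1{1-2\eta}\int_{\{\eta\le g\le1-\eta\}}\|\nabla g\|.$$

*Proof.* For (1), average the inequality $\mathrm{vol}(F\triangle(F+h))\le\int_{\partial F}|\langle h,\nu\rangle|$. For (2), use convexity, since $g$ is an average of translates of $f$. For (3), take $G=\{g>t\}$ with $t$ uniform in $[\eta,1-\eta]$. The volume bound always holds, and the area bound holds on average by the coarea formula. □

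Throughout, $\gamma_i$ denote independent standard Gaussians.

**Definition 2.2.** The *(Gaussian) cotype 2 constant* $C_2(X)$ is the least $C$ such that every finite sequence $(\xi_i)$ in $X$ satisfies $\sum_i\|\xi_i\|^2\le C^2\,\mathbf E\|\sum_i\gamma_i\xi_i\|^2$.

**Theorem 2.3** (Pisier [Pis80]). *Every finite-dimensional $X$ satisfies $d_X=O\big(C_2(X)\,C_2(X^*)\log(2d_X)\big)$.*

This combines three bounds involving the Gaussian type 2 constant $T_2$ and $K$-convexity constant $K$. They are Kwapień's inequality $d_X\le T_2(X)C_2(X)$ [Kwa72], the duality $T_2(X)\le K(X)C_2(X^*)$, and Pisier's estimate $K(X)=O(\log(2d_X))$; see also [Pis89].

We use the contraction principle in the following form. For independent uniform signs $\varepsilon_i$, scalars $|t_i|\le1$, and vectors $y_i$ in any normed space,

$$\mathbf E\Big\|\sum\varepsilon_it_iy_i\Big\|^2\le\frac\pi2\,\mathbf E\Big\|\sum\gamma_iy_i\Big\|^2.\tag{3}$$

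Lastly, let $Z=\sum b_i\cos\theta_i$, where the $\theta_i$ are independent uniform phases. Direct computation and Hoeffding's inequality give

$$\mathbf EZ^2=\tfrac12\sum b_i^2,\qquad\mathbf EZ^4\le3(\mathbf EZ^2)^2,\qquad\Pr[|Z|>\tau]\le2\exp\Big(-\frac{\tau^2}{2\sum b_i^2}\Big).\tag{4}$$

## 3 The hard sets and their indistinguishability

**Definition 3.1.** A *packet* is a finite list $P=(a_i,\xi_i)_i$ with $a_i\in\mathbb R$, $\xi_i\in\mathbb R^n$ and $\sum a_i^2=1$. Put

$$\rho_P(h)=\sum_ia_i^2(1-\cos\langle\xi_i,h\rangle)\in[0,2].$$

An *ensemble* $\mathcal P$ is a finitely supported distribution on packets. A *$\mathcal P$-wave* is the random function

$$\varphi(x)=\sum_ia_i\cos(\langle\xi_i,x\rangle+\theta_i),$$

where $P\sim\mathcal P$ and the phases $\theta_i$ are independent and uniform. The ensemble is *light* if $\|\nabla\varphi\|\le1$ always. Ensembles $\mathcal P$ and $\mathcal Q$ *match* if $\mathbf E_{\mathcal P}\rho_P=\mathbf E_{\mathcal Q}\rho_P$. We call this common function $\rho$.

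Given $P$, both $\varphi(x)$ and $\varphi(x)-\varphi(y)$ have the form in (4), with $\sum b_i^2$ equal to $1$ and $2\rho_P(x-y)$ respectively. The functions $\varphi$ and $-\varphi$ have the same law. Waves from matching ensembles have the same covariance, namely $\mathbf E\varphi(x)\varphi(y)=\frac12(1-\rho(x-y))$.

Fix a light ensemble $\mathcal P$ and a matching ensemble $\mathcal Q$. Given integers $\lambda\le k$ and a scale $M>0$, make the following choices independently.

1. Draw $\mathcal P$-waves $\psi_1,\dots,\psi_\lambda$ and uniform phases $\alpha_1,\dots,\alpha_\lambda$. The *cell* of $x$ is $c(x)=(\operatorname{sgn}\cos(\psi_l(x)+\alpha_l))_{l\le\lambda}$.
2. For each cell $c$, draw a threshold $N_c$ with distribution function $\sigma(t)=1/(1+e^{-t})$.
3. For $\mathcal R\in\{\mathcal P,\mathcal Q\}$, draw $\mathcal R$-waves $\varphi_1,\dots,\varphi_k$ and put $u^{\mathcal R}=k^{-1/2}\sum_j\varphi_j$.

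The two hard sets are

$$F^{\mathcal R}=\{x\in[0,1)^n:\ u^{\mathcal R}(Mx)>N_{c(Mx)}\}.$$

Both use cells built from $\mathcal P$. They are cut out by finitely many analytic inequalities at random levels, so they are almost surely valid inputs. Note that $u^{\mathcal R}$ is itself a wave for the concatenated, rescaled packet, so (4) applies to it too.

**Lemma 3.2** (Indistinguishability). *For every $0<\beta<1$ there is $C_\beta$ with the following property. If $\lambda=\lceil C_\beta q^4\rceil$ and $k=\lceil C_\beta q^6\rceil$, then for every $M$, the probabilities that a $q$-query algorithm accepts $F^{\mathcal P}$ and $F^{\mathcal Q}$ differ by at most $\beta$.*

*Proof.* By averaging, we may assume that the algorithm is a deterministic decision tree. Let $S$ consist of the points $Mx$, where $x$ is queried somewhere in the tree. Then $|S|\le2^q$. Put $t=2q+\ln(20/\beta)$, so that $4^qe^{-t}\le\beta/20$.

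*Step 1: the cells are small on $S$.* Let $Z=\psi_l(x)-\psi_l(y)$. Given $Z$, the $l$th signs of $x$ and $y$ differ with probability $\mathrm{dist}(Z,2\pi\mathbb Z)/\pi\ge(1-\cos Z)/\pi$. Given only the packet $P$, (4) and $\rho_P\le2$ imply

$$\mathbf E[1-\cos Z]\ge\tfrac12\mathbf EZ^2-\tfrac1{24}\mathbf EZ^4\ge\tfrac14\rho_P(x-y).$$

Hence $\Pr[c(x)=c(y)]\le\exp(-\lambda\rho(x-y)/4\pi)$. Except with probability $\beta/20$, all pairs $x,y\in S$ sharing a cell therefore satisfy $\rho(x-y)\le4\pi t/\lambda$.

Fix a partition with this property. Choose a representative in $S$ for each cell meeting $S$, and write $\bar x$ for the representative of the cell of $x$.

*Step 2: $u$ is almost constant on these cells.* Let $u$ be either $u^{\mathcal P}$ or $u^{\mathcal Q}$, built from packets $P_1,\dots,P_k$. Fix $x\in S$ and put $R_j=\rho_{P_j}(x-\bar x)$. Since $e^{r/2}\le1+r$ on $[0,2]$, we have $\mathbf E\exp(\frac12\sum R_j)\le\exp(k\rho(x-\bar x))$. Thus, except with probability $e^{-t}$,

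$$\frac1k\sum_jR_j\le2\rho(x-\bar x)+\frac{2t}k\le\frac{28t}\lambda.$$

For such packets, (4) applies to $u(x)-u(\bar x)$ with $\sum b_i^2\le56t/\lambda$. Put $\tau=11t/\sqrt\lambda$. A union bound gives

$$\Pr\Big[\max_{x\in S}|u(x)-u(\bar x)|>\tau\Big]\le3\cdot2^qe^{-t}\le3\beta/20.\tag{5}$$

*Step 3: freezing the cells.* The *frozen oracle* answers $1[u(\bar x)>N_{c(x)}]$ at $x\in S$. Condition on $u$ and run the tree on this oracle. Whenever the run enters a new cell, that cell's threshold is independent of the run so far. Since $\sigma'\le1/4$, it lies within $\tau$ of $u(\bar x)$ with probability at most $\tau/2$.

If this never happens, and the event in (5) fails, then the true oracle gives the same answers along the whole run. Freezing therefore changes each acceptance probability by at most $3\beta/20+q\tau/2$.

*Step 4: replacement.* Let $\Phi(v)$ be the acceptance probability of the frozen run when $u$ takes the vector of values $v$ on the representatives. Discard the leaves whose paths give contradictory answers within a cell. Each remaining leaf is reached with probability

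$$p(v)=\prod_c\sigma(\pm v_c),$$

where the product is over the at most $q$ distinct cells on its path. These probabilities sum to $1$.

The first four derivatives of $\sigma$ equal $\sigma(1-\sigma)$ multiplied by $1$, $b$, $(3b^2-1)/2$ and $b(3b^2-2)$ respectively, where $b=1-2\sigma$. Each is therefore at most $\sigma$ in absolute value. The Leibniz rule gives $|\frac{d^4}{ds^4}p(v+sh)|\le(q\|h\|_\infty)^4p(v+sh)$. Summing over accepting leaves,

$$\Big|\frac{d^4}{ds^4}\Phi(v+sh)\Big|\le q^4\|h\|_\infty^4.$$

Replace the $k$ independent $\mathcal P$-waves in $u$ by $\mathcal Q$-waves, one at a time. In each replacement, expand $\Phi$ to third order around the normalized sum of the other waves. The expected terms of orders one and three vanish by symmetry. Those of order two agree because the ensembles match.

For either kind of wave, (4) and $|S|\le2^q$ give $\mathbf E\max_S|\varphi|^4=O(q^2)$. Each replacement thus changes $\mathbf E\Phi$ by $O(q^6/k^2)$.

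In total, the acceptance probabilities differ by at most $7\beta/20+11qt/\sqrt\lambda+O(q^6/k)$. This is at most $\beta$ when $C_\beta$ is large. □

We next compare the areas of the two sets.

**Lemma 3.3.** $\mathbf E\,\mathrm{surf}_X(F^{\mathcal P})\le M(\lambda+\sqrt k)+B$.

*Proof.* The walls created by $\psi_l$ are the level sets of $\psi_l(Mx)$ at heights $\pi/2-\alpha_l+\pi\mathbb Z$. By (1) and lightness, their expected area inside the cube is at most $M/\pi$.

Inside a cell, the boundary is a level set of $u^{\mathcal P}(Mx)$ at a height whose density is at most $1/4$. Since $\|\nabla u^{\mathcal P}\|\le\sqrt k$, formula (1) bounds the expected total area of these pieces by $M\sqrt k/4$. The faces of the cube add at most $B$. □

**Definition 3.4.** An *$s$-certificate* for $u^{\mathcal Q}$ consists of a random Lipschitz vector field $V$ and a random function $r\ge0$, defined jointly with $u^{\mathcal Q}$, such that

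- $\|V\|_*\le s$ everywhere;
- $|\operatorname{div}V-u^{\mathcal Q}|\le r$ almost everywhere;
- $\mathbf Er(x)\le1/50$ for every $x$.

**Lemma 3.5.** *Suppose that $u^{\mathcal Q}$ has an $s$-certificate. With probability at least $1/200$, every $G$ with $\mathrm{vol}(F^{\mathcal Q}\triangle G)\le\epsilon_0$ satisfies*

$$\mathrm{surf}_X(G)\ge\frac M{100s}-2B.$$

*Proof.* Write $u=u^{\mathcal Q}$. In this proof, integrals are over $x$ in the cube, and $u$, $r$ and $\operatorname{div}V$ are evaluated at $Mx$. By Cauchy–Schwarz, every such $G$ satisfies

$$\int_G\operatorname{div}V\ \ge\ Y:=\int_{F^{\mathcal Q}}u-\int r-\Big(\epsilon_0\int u^2\Big)^{1/2}.$$

At each point, $\mathbf Eu=0$, $\mathbf Eu^2=1/2$ and $\mathbf Eu^4\le3/4$. The threshold at that point is independent of $u$, so

$$\mathbf E\int_{F^{\mathcal Q}}u=\mathbf E[u\sigma(u)]=\tfrac12\mathbf E[u\tanh(u/2)]\ge\tfrac14\mathbf Eu^2-\tfrac1{48}\mathbf Eu^4\ge\tfrac7{64}.$$

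Therefore $\mathbf EY\ge7/64-1/50-\sqrt{\epsilon_0/2}>0.06$. Also $Y\le(\int u^2)^{1/2}$, so

$$0.06\le0.01+\sqrt{\tfrac12\Pr[Y>0.01]}.$$

Thus $Y>0.01$ with probability at least $1/200$. On this event, apply (2) to the field $x\mapsto V(Mx)$. □

The three lemmas combine into the tool that we need.

**Proposition 3.6.** *Suppose that $X$ has a $(\kappa,q,\epsilon_0)$-tester. There is $k=O(q^6)$, depending only on $q$, such that the following holds. If $\mathcal Q$ matches a light ensemble and $u^{\mathcal Q}$ has an $s$-certificate, then $1/s=O(\kappa q^4)$.*

*Proof.* Let $\beta=10^{-3}$. Taking the majority of $O(1)$ runs reduces both error probabilities of the tester to $\beta$. Choose $\lambda=O(q^4)$ and $k=O(q^6)$ by Lemma 3.2 for this amplified tester, and run it with

$$A=\big(M(\lambda+\sqrt k)+B\big)/\beta.$$

By Lemma 3.3 and Markov's inequality, it rejects $F^{\mathcal P}$ with probability at most $2\beta$. So it rejects $F^{\mathcal Q}$ with probability at most $3\beta$.

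If $M/(100s)-2B>\kappa A$, Lemma 3.5 would make the latter probability at least $(1-\beta)/200>3\beta$. Hence $M/(100s)-2B\le\kappa A$ for every $M$. Divide by $M$ and let $M\to\infty$. □

## 4 Lower bounds

### 4.1 General norms

**Theorem 4.1.** *If $X$ has a $(\kappa,q,\epsilon_0)$-tester, then $C_2(X^*)=O(\kappa q^4)$.*

*Proof.* Put $C=C_2(X^*)$. We may assume $C\ge2$, so that $s_0:=2/C\le1$. Choose nonzero vectors $y_i$ with

$$\sum\|y_i\|_*^2=1,\qquad\mathbf E\Big\|\sum\gamma_iy_i\Big\|_*^2\le2/C^2.$$

Put $a_i=\|y_i\|_*$, and choose $\xi_i$ with $\|\xi_i\|=1$ and $\langle\xi_i,y_i\rangle=a_i$.

Let $\mathcal P$ choose the one-term packet $(1,\xi_i)$ with probability $a_i^2$. Let $\mathcal Q$ always choose the full packet $(a_i,\xi_i)_i$. Then $\mathcal P$ is light and the ensembles match. By Proposition 3.6, it suffices to give a $200s_0$-certificate for $u=u^{\mathcal Q}$.

Write $\alpha_{ij}(x)=\langle\xi_i,x\rangle+\theta_{ij}$ for the phase of the $i$th term in the $j$th wave. Define

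$$W=k^{-1/2}\sum_{i,j}y_i\sin\alpha_{ij}.$$

Then $\operatorname{div}W=u$. The derivative of $W$ in its own direction is

$$\partial_WW=k^{-1/2}\sum_{i,j}y_i\,\langle\xi_i,W\rangle\cos\alpha_{ij}.$$

Fix $x$. The phases $\alpha_{ij}(x)$ are independent and uniform. Moreover, $k^{-1/2}\sum_{i,j}\gamma_{ij}y_i$ has the same law as $\sum_i\gamma_iy_i$. Applying (3) to the signs of the sines gives $\mathbf E\|W\|_*^2\le\pi/C^2\le s_0^2$.

Now condition on all the sines. This fixes $W$ and leaves the signs of the cosines independent and uniform. Since $|\langle\xi_i,W\rangle|\le\|W\|_*$, a second application of (3) gives

$$\mathbf E\|\partial_WW\|_*^2\le s_0^2\,\mathbf E\|W\|_*^2\le s_0^4.$$

Let $\chi$ equal $1$ on $[0,100s_0]$, vanish on $[200s_0,\infty)$, and be linear in between. Put $V=\chi(\|W\|_*)W$. Then $V$ is Lipschitz and $\|V\|_*\le200s_0$. By the product rule, almost everywhere,

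$$|\operatorname{div}V-u|\le r:=|u|\cdot1[\|W\|_*>100s_0]+\frac{\|\partial_WW\|_*}{100s_0}.$$

Cauchy–Schwarz and Chebyshev's inequality give $\mathbf Er(x)\le1/100+s_0/100\le1/50$. □

The corresponding bound for $X$ uses parallel stripes. It adapts the familiar idea of hiding a spike in a random vector [BJKS04, ACD13].

**Theorem 4.2.** *If $X$ has a $(\kappa,q,\epsilon_0)$-tester, then $C_2(X)\le500\kappa\sqrt q$.*

*Proof.* Put $C=C_2(X)$ and $t=1/(5\sqrt q)$. Suppose for a contradiction that $t>100\kappa/C$. Choose nonzero vectors $\xi_i$ with $\sum\|\xi_i\|^2=1$ such that $w=\sum\gamma_i\xi_i$ satisfies $\mathbf E\|w\|\le2/C$.

Independently choose an index $I$ with $\Pr[I=i]=\|\xi_i\|^2$ and a uniform phase $\theta$. Put

$$w'=w+t\,\xi_I/\|\xi_I\|,\qquad F_w=\{x\in[0,1)^n:\cos(M\langle w,x\rangle+\theta)>0\}.$$

Run the tester with $A=10M/C$, where $M$ is large.

By (1), $\mathbf E\,\mathrm{surf}_X(F_w)\le2M/(\pi C)+B\le M/C$. By Markov's inequality, the tester accepts $F_w$ with probability at least $0.81$.

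With probability at least $0.9$ we have $\|w\|\le20/C$, and then $\|w'\|>80\kappa/C$. Choose $y$ with $\|y\|_*=1$ and $\langle y,w'\rangle=\|w'\|$. Apply (2) to $V=y\sin(M\langle w',x\rangle+\theta)$. Every $G$ within $\epsilon_0$ of $F_{w'}$ satisfies

$$\mathrm{surf}_X(G)+2B\ge M\|w'\|\Big(\int\max\{0,\cos(M\langle w',x\rangle+\theta)\}\,dx-\epsilon_0\Big).$$

For each $w'\ne0$, the integral tends to $1/\pi$ as $M\to\infty$. So for large $M$, with probability at least $0.8$, all these sets $G$ have area greater than $\kappa A$. The tester therefore accepts $F_{w'}$ with probability at most $0.3$.

On the other hand, fix $\theta$ and the tester's coins. Each answer depends on a single linear functional of the coefficient vector $\gamma$. Passing from $w$ to $w'$ shifts this vector by $h=te_I/\|\xi_I\|$.

Reveal the exact values of the functionals to the tester. By Gram–Schmidt, it then observes inner products with at most $q$ adaptively chosen orthonormal vectors $b_j$. Given $I$ and the past, the next observation has law $N(0,1)$ without the shift, and $N(\langle b_j,h\rangle,1)$ with it.

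By the chain rule, the relative entropy of the unshifted transcript with respect to the shifted one is $\frac12\mathbf E\sum_j\langle b_j,h\rangle^2$. The expectation is over the unshifted run, which does not depend on $I$. Since $\mathbf E_I\langle b,h\rangle^2=t^2$ for every unit vector $b$, the average relative entropy is at most $qt^2/2=1/50$. By Pinsker's and Jensen's inequalities, the two acceptance probabilities differ by at most $0.1$, a contradiction. □

*Proof of Theorem 1.3.* Substitute Theorems 4.1 and 4.2 into Theorem 2.3. □

The table in Section 1.3 also follows from Theorems 4.1 and 4.2. Indeed, the standard basis shows that $C_2(\ell_r^n)=\Omega_r(n^{1/2-1/r})$ for $2<r<\infty$, and that $C_2(\ell_\infty^n)=\Omega(\sqrt{n/\log n})$.

### 4.2 Unconditional norms

The preceding proof invokes the tester twice, and pays a factor $\kappa$ each time. For unconditional norms one invocation suffices. We use a diagonal version of the standard contact-point argument.

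**Lemma 4.3.** *There are weights $\omega_i>0$ and $D\ge d_X$ such that $|w|^2=\sum(w_i/\omega_i)^2$ satisfies $|\cdot|\le\|\cdot\|\le D|\cdot|$, and there are finitely supported random vectors $v,w$ with*

$$|v|=|w|=1,\qquad\|v\|=1,\qquad\|w\|=D,\qquad\mathbf Ev_i^2=\mathbf Ew_i^2\ \text{ for all }i.$$

*Proof.* Choose the weights to minimize the ratio $D$ between the maximum and minimum of $\|\cdot\|$ on the sphere $\{|x|=1\}$. A minimizer exists because the ratio is continuous, is invariant under common scaling, and tends to infinity with $\max\omega_i/\min\omega_i$. Scale the weights so that the minimum is $1$.

Map the sphere to the probability simplex by $x\mapsto(x_i^2/\omega_i^2)_i$. We must show that the images of $\{\|x\|=1\}$ and $\{\|x\|=D\}$ have intersecting convex hulls.

If they do not, separation gives a form $h(x)=\sum h_ix_i^2/\omega_i^2$ that is negative on the first set and positive on the second. By compactness, for small $t>0$ the ratio $\|x\|/\sqrt{|x|^2+th(x)}$ lies strictly between $1$ and $D$ on the whole sphere. This contradicts the minimality of $D$. □

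*Proof of Theorem 1.5.* Take $v,w$ from Lemma 4.3. Let $\mathcal P$ and $\mathcal Q$ be the laws of the packets

$$(v_i/\omega_i,\ \omega_ie_i)_i\qquad\text{and}\qquad(w_i/\omega_i,\ \omega_ie_i)_i.$$

They match because $\mathbf Ev_i^2=\mathbf Ew_i^2$. The gradient of a $\mathcal P$-wave has coordinates $-v_i\sin(\omega_ix_i+\theta_i)$. An unconditional norm is monotone in the absolute values of the coordinates, so $\mathcal P$ is light.

For an outcome $w$, choose $y$ with $\|y\|_*=1$ and $\langle y,w\rangle=D$. Then $\langle y,x\rangle\le D|x|$ for all $x$, with equality at $x=w$. The equality case of Cauchy–Schwarz gives $y_i=Dw_i/\omega_i^2$.

Consequently, the $\mathcal Q$-wave built from $w$ is the divergence of

$$D^{-1}\big(y_i\sin(\omega_ix_i+\theta_i)\big)_i.$$

This field has dual norm at most $1/D$, because $X^*$ is also unconditional. Summing the $k$ such fields and dividing by $\sqrt k$ gives a $(\sqrt k/D)$-certificate with $r=0$. Proposition 3.6 yields $D=O(\kappa q^4\sqrt k)=O(\kappa q^7)$. □

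**Remark 4.4.** These proofs also apply when volume and area are weighted by the standard Gaussian density on $\mathbb R^n$. Define the hard sets on all of $\mathbb R^n$, and take integrals against Gaussian measure. Gaussian integration by parts gives (2) with $2B$ replaced by $\mathbf E\|\sum\gamma_ie_i\|$. Formula (1), the pointwise expectations, and the limit $1/\pi$ in Theorem 4.2 all remain valid. Lemma 3.2 does not involve the measure.

## 5 Testers

### 5.1 Beating the Euclidean approximation

*Proof of Theorem 1.6.* Let $H$ be an orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$ and rows $h_j$. Put $p=8/5$ and

$$\|w\|=\|w\|_p+n^{1/4}\|Hw\|_4.$$

Then $\|e_i\|=2$ and $\|h_j\|\ge n^{1/4}$. Every inner-product norm satisfies $\sum|e_i|^2=\sum|h_j|^2$, so $d_X\ge n^{1/4}/2$.

We use a stable needle, as in [Ind06]. Let $z$ have characteristic function $\mathbf Ee^{i\langle z,w\rangle}=\exp(-\|w\|_p^p)$. Then $\mathbf E|\langle z,w\rangle|=c\|w\|_p$ for a finite constant $c$.

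Put $\delta=\epsilon/(8cA)$, and use the notation of Fact 2.1. With $O(1/\epsilon)$ needles, the tester distinguishes $\mathbf{NS}\le\epsilon/8$ from $\mathbf{NS}>\epsilon/4$ with probability $0.99$, accepting in the first case. Completeness follows from Fact 2.1(1).

For soundness, suppose that $\mathbf{NS}\le\epsilon/4$. For $\xi\in2\pi\mathbb Z^n$, write $r_\xi=\delta\|\xi\|_p$. Then

$$\widehat g(\xi)=e^{-r_\xi^p}\widehat f(\xi),\qquad\sum_\xi(1-e^{-r_\xi^p})|\widehat f(\xi)|^2=\tfrac12\mathbf{NS}.$$

In particular, $g$ is smooth. For $m\in\{2,4\}$ we have $r^me^{-2r^p}=O(1-e^{-r^p})$, and hence

$$\sum_\xi\|\xi\|_p^m|\widehat g(\xi)|^2=O(\mathbf{NS}/\delta^m).\tag{6}$$

Since $\|\xi\|_2\le\|\xi\|_p$, the case $m=2$ gives $\int\|\nabla g\|_2^2=O(\mathbf{NS}/\delta^2)$.

Let $\partial_j$ denote differentiation along $h_j$. Integration by parts gives $\int(\partial_jg)^4=-3\int g(\partial_jg)^2\partial_j^2g$. Since $0\le g\le1$, Cauchy–Schwarz yields the Gagliardo–Nirenberg bound $\int(\partial_jg)^4\le9\int(\partial_j^2g)^2$.

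Riesz–Thorin interpolation between $\|H\|_{1\to\infty}=n^{-1/2}$ and $\|H\|_{2\to2}=1$ shows that $\|H\xi\|_4\le\|H\xi\|_{8/3}\le n^{-1/8}\|\xi\|_p$. Summing over $j$ and using (6),

$$\int\|H\nabla g\|_4^4\le9\sum_\xi\|H\xi\|_4^4|\widehat g(\xi)|^2=O(n^{-1/2}\,\mathbf{NS}/\delta^4).$$

The set $U=\{1/4\le g\le3/4\}$ has volume at most $4\mathbf{NS}$. Hölder's inequality on $U$ now gives

$$\int_U\|\nabla g\|\le n^{1/8}\int_U\|\nabla g\|_2+n^{1/4}\int_U\|H\nabla g\|_4=O(n^{1/8}\,\mathbf{NS}/\delta)=O(n^{1/8}A).$$

Apply Fact 2.1(3) with $\eta=1/4$. □

### 5.2 A tester for every norm

Choose an invertible matrix $L$ such that $|w|:=\|L^Tw\|_2\le\|w\|$. Let $\zeta$ be a standard Gaussian vector, and put

$$D=\max_{w\ne0}\|w\|/|w|,\qquad\Lambda=\mathbf E\|L^{-T}\zeta\|.$$

Then $\Lambda\le D\sqrt n$. Jensen's inequality, applied conditionally on the component of $L^{-T}\zeta$ in a maximizing direction, gives $D\le2\Lambda$.

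**Theorem 5.1.** *For $0<\epsilon,\eta<1/2$, the space $X$ has a $(1+\eta,\ O_\eta(D/\epsilon+\Lambda^2\log(2D)),\ \epsilon)$-tester.*

This implies Theorem 1.7. John's theorem allows $D\le\sqrt n$, and thus $\Lambda\le n$. For $\ell_\infty^n$, taking $L=n^{-1/2}\mathrm{Id}$ gives $D=\sqrt n$ and $\Lambda=O(\sqrt{n\log n})$.

*Proof.* It suffices to achieve the factor $1+O(\eta)$ for $\eta\le1/10$. Put $\mu=\eta\epsilon/2$ and $\delta=\mu/A$. Use Fact 2.1 with $z=L\zeta$ and $c=1$. Differentiating the Gaussian density gives

$$\delta\nabla g(x)=\mathbf E[f(x+\delta L\zeta)\,L^{-T}\zeta].$$

Thus $|\delta\nabla g|\le1$, and $s(x):=\delta\|\nabla g(x)\|\le D$.

By symmetrization and contraction, the empirical mean of $N$ samples of this vector has expected error at most $2\Lambda/\sqrt N$ in the norm of $X$. Taking a median of norms, we can estimate $s(x)$ to within $\tau$, except with probability $\beta$, using $O((1+\Lambda^2/\tau^2)\log(1/\beta))$ queries.

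Large values of $s$ require many sample points but only coarse estimates, so we use multilevel sampling (cf. [Gil08]). Put

$$J=\lceil\log_2D\rceil,\qquad m=\lceil\eta^{-2}\rceil,\qquad\eta'=\frac\eta{4m},\qquad R=\Big\lceil\frac C{\eta^2\mu}\Big\rceil,$$

where $C$ is a large constant. Let $\chi_0(s)=\min(s,1)$. For $1\le j\le J$, let $\chi_j(s)$ be the length of $[0,s]\cap[2^{j-1},2^j]$. Then $\sum_j\chi_j(s)=\min(s,2^J)$. The tester proceeds as follows.

1. With $O(1/\mu)$ needles, distinguish $\mathbf{NS}\le\mu$ from $\mathbf{NS}>2\mu$ with probability $0.99$. Reject in the second case.
2. For each $0\le j\le J$, draw $R2^j$ uniform points $x$. Call $x$ *active* if $f(x+\delta z)\ne f(x)$ for at least one of $m$ fresh samples $z$.
3. At each active point of level $j$, use fresh samples to compute an estimate $\widehat s$ of $s(x)$, with error $\eta'2^j$ and failure probability $\eta'2^{-J}$.
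4. Let $Z$ be the sum of $\chi_j(\widehat s)/(R2^j)$ over all levels and active points. Accept if and only if $Z\le(1+4\eta)\mu$.

Step 1 disposes of inputs with $\mathbf{NS}>2\mu$, so assume $\mathbf{NS}\le2\mu$. Let $a(x)$ be the probability that $x$ is active. Then $\int a\le2m\mu$, and the expected number of queries is

$$O(1/\mu)+\sum_{j=0}^JR2^j\Big(m+1+2m\mu\cdot O_\eta\big(\Lambda^24^{-j}\log(2D)\big)\Big)=O_\eta\big(D/\epsilon+\Lambda^2\log(2D)\big).$$

To obtain a worst-case bound, reject upon exceeding $100$ times this bound. This costs at most $0.01$ in completeness.

Put $\Theta=\int a(x)s(x)\,dx$. For $j\ge1$, the function $\chi_j$ vanishes on $[0,2^{j-1}]$. Since $\eta'\le\eta/4$, a successful estimate therefore satisfies

$$\chi_j((1-\eta)s)\le\chi_j(\widehat s)\le\chi_j((1+\eta)s).$$

For $j=0$, the same bounds hold up to an additive $\eta'$. Failed estimates contribute an expected error of at most $\sum_j2^j\eta'2^{-J}\le2\eta'$. Hence

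$$|\mathbf EZ-\Theta|\le\eta\Theta+3\eta'\int a\le\eta\Theta+\tfrac32\eta\mu.$$

Moreover, $Z$ is a sum of independent terms in $[0,1/R]$, so $\operatorname{Var}Z\le\mathbf EZ/R$.

*Completeness.* If $\mathrm{surf}_X(F)\le A$, then Fact 2.1 gives $\mathbf{NS}\le\mu$ and $\Theta\le\mu$. Thus $\mathbf EZ\le(1+\frac52\eta)\mu$. By Chebyshev's inequality, the tester accepts with probability at least $9/10$.

*Soundness.* If $\Theta>(1+10\eta)\mu$, then $\mathbf EZ\ge(1+6\eta)\mu$, and Chebyshev's inequality makes the acceptance probability less than $1/10$. So suppose $\Theta\le(1+10\eta)\mu$. Wherever $\eta\le g\le1-\eta$, we have $a\ge1-(1-\eta)^m\ge1-\eta$. Fact 2.1(3) gives a set $G$ with

$$\mathrm{vol}(F\triangle G)\le\frac{2\mu}\eta=\epsilon,\qquad\mathrm{surf}_X(G)\le\frac\Theta{\delta(1-\eta)(1-2\eta)}\le(1+O(\eta))A.\qquad□$$

## 6 Conclusion

Surface area is testable with dimension-free parameters exactly for norms at bounded distance from Euclidean space. With a sufficiently large constant number of queries, the best approximation factor lies between $\Omega(\sqrt{d_X/\log(2d_X)})$ and $O(d_X)$. Both ends occur, up to the logarithm.

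The exponents of $q$ in Theorems 1.3 and 1.5 are probably not optimal. In particular, what is the correct power of $n$ for constant-factor testing in $\ell_1^n$? It would also be interesting to know whether the logarithm in Theorem 1.3 is needed.
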